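# Dynamic Sum-Radii Clustering within $O(\log\log n)$ on Trees and in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Dynamic Sum-Radii Clustering, $n$ moving clients must be assigned to facilities at every time step. One pays for the open facilities, for their radii, and for every reassignment of a client. Blanchard and Schabanel (2017) gave an $O(\log n)$-approximation, which is optimal for non-metric distances, and left the metric case open. We give a randomized $O(\log\log n)$-approximation for metric instances in which, at each time step, the clients lie on a tree or in a normed space of fixed dimension. This includes arbitrary motion on the line and in the plane. The ratio is $O(k\log\log n)$ for any norm in dimension $k$, and $O(\sqrt k\log\log n)$ for the Euclidean norm. The algorithm rounds the natural linear program without reading the distances, and loses only a factor 6 on the expected reassignment cost. Its main step uncrosses fractional clusters that share a long-lived client. We obtain no improvement for arbitrary metrics.

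**Keywords:** Facility Location, Approximation Algorithms, Clustering, Evolving Metrics, Uncrossing

## 1 Introduction

**Context.** Suppose that the positions of a group of people, animals or vehicles have been recorded over a long period, and that we want to describe the groups they formed. Clustering each snapshot separately produces groups that change for no good reason. Using one clustering throughout hides the real splits and merges. A natural compromise charges for the extent of the clusters at each time step and also for each change of cluster. Measuring extent by the sum of the radii makes the price of a cluster independent of its population.

**Previous work.** Eisenstat, Mathieu and Schabanel [8] introduced reassignment costs for facility location with evolving distances. Their objective is the sum of the client-facility distances, and An, Norouzi-Fard and Svensson [2] obtained a constant ratio for it in the metric case. For the sum of radii, Charikar and Panigrahy [6] obtained a constant ratio in the static setting. Fernandes, Oshiro and Schabanel [9] studied the structure of optimal dynamic clusterings on the line. The data structure of [10] handles arrivals and departures in a fixed metric, with no charge for reassignments.

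Blanchard and Schabanel [3] defined the problem considered here and gave an $O(\log n)$-approximation. Their algorithm does not use the triangle inequality. They also showed that the natural adaptation of [2] loses a factor $\Omega(\log\log n)$ on metric instances, and asked whether a constant ratio is possible. We know of no published ratio $o(\log n)$, even on the line.

**Our approach: uncrossing at long-lived clients.** We improve the ratio exponentially for trees and for spaces of fixed dimension. The starting point is that, on a tree, two *intersecting* sets satisfy
$$\operatorname{diam}(A\cup B)+\operatorname{diam}(A\cap B)\le \operatorname{diam}(A)+\operatorname{diam}(B).$$
Suppose that two fractional clusters share a client throughout some time window. We may then replace them by their union and their intersection, at no cost at any time of that window, however the clients move. After enough such steps, the clusters containing that client form a chain. We cut all the chains at one random position, open the clusters found there, and continue in shorter windows with what remains.

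Uncrossing is classical [7], and two other ingredients are borrowed. The initial sampling, which leaves so few clients that a logarithmic loss on them becomes affordable, follows Abbasi *et al.* [1]. The charging of an opened cluster to the part of the chain deleted with it is a randomized form of the truncation argument of Bosman and Olver [4], also used in [1].

In those uses of truncation, all facilities share one submodular cost function, so their fractional solutions can be added together. Here two clusters can be combined only while a common client holds them together, and their intersection no longer belongs to any facility. We handle the first difficulty by processing nested time windows from long to short. We handle the second with an independent sample and a matching argument.

Section 2 states the results. Section 3 presents and analyses the rounding, and Section 4 applies it to trees and normed spaces.

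## 2 Definitions and Main Results

### 2.1 Definitions

**Metric Dynamic Sum-Radii Clustering (DSRC).** The input consists of a set $F$ of $m$ facilities, a set $C$ of $n$ clients, opening costs $f_{it}\ge0$, a changing cost $g\ge0$, and a metric $d_t$ on $F\cup C$ for each $t\in[T]=\{1,\dots,T\}$. Distinct points may be at distance zero. Nothing relates $d_t$ to $d_{t+1}$.

A solution chooses a facility $\varphi_{jt}$ for each client $j$ and time $t$. Its cost is the sum of the following terms.

- **Opening cost at each time $t$:** every facility $i$ that has a client at time $t$ pays $f_{it}+\max\{d_t(i,j):\varphi_{jt}=i\}$.
- **Changing cost:** $g$ is paid for every pair $(j,t)$ with $\varphi_{jt}\ne\varphi_{j(t+1)}$.

We use the relaxation of [3]. In the variable $y_{irt}$, the radius $r$ ranges over the distances $d_t(i,j)$, $j\in C$.
$$
\begin{array}{lll}
\text{Minimize} & \displaystyle\sum_{t}\mathrm{open}_t+\mathrm{change} & \\[2mm]
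\text{such that} & \sum_i x_{ijt}\ge1 & (\forall j,t)\\
& \sum_{r\ge d_t(i,j)}y_{irt}\ge x_{ijt} & (\forall i,j,t)\\
& z_{ijt}\ge x_{ij(t+1)}-x_{ijt} & (\forall i,j,\ t<T)\\
& x,y,z\ge0, &
\end{array}\tag{1}
$$
where $\mathrm{open}_t=\sum_{i,r}y_{irt}(f_{it}+r)$ and $\mathrm{change}=g\sum_{i,j,t}z_{ijt}$. Its value $\mathrm{LP}$ is at most the optimal cost $\mathrm{OPT}$.

**Widths.** Apart from the triangle inequality, geometry enters only through the following notion. We set $\operatorname{diam}(\varnothing)=0$.

**Definition 1.** Let $\alpha\ge1$. An *$\alpha$-width* for a metric on $C$ is a function $w:2^C\to\mathbb R_{\ge0}$ such that:

- $\operatorname{diam}(A)\le w(A)\le\alpha\operatorname{diam}(A)$ for all $A\subseteq C$; and
- $w(A\cup B)+w(A\cap B)\le w(A)+w(B)$ whenever $A\cap B\neq\varnothing$.

This concerns only the distances between clients. The facilities may lie anywhere in the ambient metric.

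### 2.2 Preprocessing

We first divide each client's timeline into intervals on which its fractional assignment is stable, as in [8, 3]. If $I$ is one of the intervals of client $j$, we call $(j,I)$ a *stay*. A *break* is a pair $(j,t)$ with $t<T$ such that a stay of $j$ ends at $t$. We then express the fractional solution as a family of equally weighted sets of stays, called *bundles*.

**Lemma 1 (Proof in the appendix).** *Let $D=m$. From the vector $x$ of a feasible solution to (1), one can compute in polynomial time a partition of $[T]$ into intervals for each client, and a family $(B_v)_{v\in V}$ of bundles, each with a facility $i(v)$, such that:*

- *(a) the number $Z$ of breaks satisfies $gZ\le2\,\mathrm{change}$;*
- *(b) every stay belongs to exactly $D$ bundles;*
- *(c) for every $t$, the sum $W_t=\sum_{v\in V}\ell_t(v)$ is at most $4D\cdot\mathrm{open}_t$, where*
$$\ell_t(v)=\max\{f_{i(v)t}+d_t(i(v),j):(j,I)\in B_v,\ t\in I\}$$
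*and the maximum of the empty set is $0$.*

### 2.3 Our main results

Throughout the paper,
$$h=\lceil\log_2\min(n,T)\rceil\qquad\text{and}\qquad K=\ln(4h+5)=O(\log\log n).$$

**Theorem 1 (Rounding).** *Given a feasible solution $(x,y,z)$ to (1) for a metric instance, Algorithm 1 outputs a valid assignment in polynomial time, reading only $x$. Its expected changing cost is at most $6\cdot\mathrm{change}$. At every time $t$ at which the restriction of $d_t$ to $C$ has an $\alpha$-width, its expected opening cost is at most*
$$(10\alpha+9)\,K\cdot\mathrm{open}_t .$$

**Theorem 2 (Approximation).** *On metric DSRC instances, solving (1) and running Algorithm 1 gives a solution of expected cost at most $(10\alpha+9)K\cdot\mathrm{LP}$, where:*

1. *$\alpha=1$ if, at each time step, the distances between clients form a tree metric (for instance, a line metric or an ultrametric);*
2. *$\alpha=k$ if, at each time step, the clients lie in a $k$-dimensional normed space;*
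3. *$\alpha=\sqrt{\pi k/2}$ if, at each time step, the clients lie in $k$-dimensional Euclidean space.*

*In particular, on trees and in fixed dimension, the approximation ratio and the integrality gap of (1) are $O(\log\log n)$.*

The tree or the norm may change at every step, and the algorithm is given neither a tree nor coordinates. By Markov's inequality, the cost is within twice the stated bound with probability at least $1/2$.

The hard instances $T_h$ and $D_h$ of [3] fall under case 1, because at each step their clients form an ultrametric or lie on a star.

## 3 The rounding algorithm

Set
$$q=1-e^{-K/D}\qquad\text{and}\qquad\varepsilon=\frac1{e^K-1}=\frac1{4(h+1)} .$$
Then $q\le K/D$. A *sample* is a random subset of $V$ containing each bundle independently with probability $q$. A sample misses all the bundles of a given stay with probability $(1-q)^D=e^{-K}$.

### 3.1 Nested time windows

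The breaks of different clients are not synchronized, so their stays overlap arbitrarily. We serve most stays directly from a sample, and cut the others along a nested family of intervals.

Cut $[T]$ after every time at which some client has a break. This gives at most $Z+1$ *slots*. Group consecutive slots into *periods* of $2^h$ slots, the last one possibly shorter. Split each period recursively into two halves, whose numbers of slots differ by at most one, down to single slots.

All the intervals so obtained, periods included, are called *windows*. They form a forest of binary trees, and each time step lies in at most $h+1$ windows. The interval of any stay is the disjoint union of the maximal windows it contains.

Call a stay $(j,I)$ and a period $P$ a *partial pair* if $\varnothing\ne I\cap P\ne P$.

**Lemma 2 (Proof in the appendix).** *There are at most $Z/n$ boundaries between periods, and at most $2Z$ partial pairs. For a partial pair $((j,I),P)$, at most $2h$ of the maximal windows of $I$ lie in $P$.*

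> **Algorithm 1: $O(\alpha\log\log n)$-rounding**
>
> 1. Compute the stays and bundles of Lemma 1, and the windows.
> 2. Draw two independent samples $R_1$ and $R_2$.
> 3. For each stay $(j,I)$ that belongs to a bundle of $R_1$, choose such a bundle $v$ and assign $j$ to $i(v)$ during $I$.
> 4. Cut every other stay $(j,I)$ into *pieces* $(j,J)$, one for each maximal window $J\subseteq I$. All pieces are initially *unserved*. For a piece $p$, let $N(p)\subseteq V$ be the set of the $D$ bundles that contain its stay.
> 5. Let $\mathcal S_0$ be the family of the sets $S_v=\{p:v\in N(p)\}$, for $v\in V$.
> 6. For each period $P$, call $\mathrm{Serve}(P,\mathcal S_0)$.

Families of sets are always counted with multiplicity.

### 3.2 Uncrossing and cutting the chains

In a call $\mathrm{Serve}(J,\mathcal S)$, the *pivots* are the pieces whose window is exactly $J$ and that are unserved when the call begins. A set of $\mathcal S$ is *active* if it contains a pivot.

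List the sets of $\mathcal S$ by non-increasing size. The *rank* of an active set $S$ is the number of sets that contain $S$ and are listed no later than $S$, counting $S$ itself.

Each call draws an independent *threshold* $c\in[D]$, with
$$\Pr\{c\le s\}=\varepsilon\,(e^{Ks/D}-1)\qquad(0\le s\le D).$$
Since $\Pr\{c=s\}=q\,\varepsilon\,e^{Ks/D}$, we have
$$\Pr\{c=s\}=q\,\big(\Pr\{c\le s\}+\varepsilon\big)\qquad(s\in[D]).\tag{2}$$

> **Algorithm 2: $\mathrm{Serve}(J,\mathcal S)$**
>
> 1. While two sets $A,B\in\mathcal S$ share a pivot and neither contains the other, replace them by $A\cup B$ and $A\cap B$. Then compute the ranks.
> 2. For each active set $S$, choose a pivot $p(S)\in S$. Then choose *spare bundles* $\mu(S)\in N(p(S))$, distinct for distinct active sets.
> 3. Draw a threshold $c$. The active sets of rank $c$ are the *clusters* of $J$.
> 4. For each cluster $S$ in turn:
>    - let $\sigma(S)$ be a bundle of $N(p(S))\cap R_2$ if there is one, and $\mu(S)$ otherwise;
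>    - serve every unserved piece $(j,J')\in S$ with $J'\subseteq J$, by assigning $j$ to $i(\sigma(S))$ during $J'$.
> 5. Delete from $\mathcal S$ all active sets of rank at least $c$.
> 6. For each child $J'$ of $J$, call $\mathrm{Serve}$ on $J'$ and a separate copy of $\mathcal S$.

All ties and choices are resolved by fixed deterministic rules. Served pieces remain in the sets that contain them.

We first show that the algorithm is well defined and that its output is valid.

**Lemma 3.** *Step 1 ends after polynomially many replacements and preserves the number of sets containing each piece. If every pivot lies in exactly $D$ sets, then after Step 1:*

- *(a) the sets containing a given pivot have ranks $1,\dots,D$, one set for each rank;*
- *(b) for every $c\in[D]$, each active set of rank at least $c$ is contained in a set of rank $c$.*

*Proof.* A piece belongs to as many of $A\cup B$, $A\cap B$ as of $A$, $B$. Each replacement increases $\sum_S|S|^2$ by $2\,|A\setminus B|\,|B\setminus A|\ge2$, and this sum never exceeds $|V|(nT)^2$.

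At the end, the $D$ sets containing a pivot $p$ are pairwise nested. In list order they form a chain $A_1\supseteq\dots\supseteq A_D$. Every set containing $A_s$ contains $p$, and so belongs to this chain. Hence $A_s$ has rank $s$. This proves (a), and (b) follows because every active set lies on such a chain. ∎

**Lemma 4.** *The spare bundles of Step 2 exist and can be found in polynomial time.*

*Proof.* We check Hall's condition. Let $\mathcal T$ be a subfamily of the active sets, and let $X=\bigcup_{S\in\mathcal T}N(p(S))$. For a set $S$ of pieces, put $\chi(S)=1$ if $S$ contains a piece $p$ with $N(p)\subseteq X$, and $\chi(S)=0$ otherwise.

We have $\chi(A\cup B)+\chi(A\cap B)\le\chi(A)+\chi(B)$ for all $A,B$. So neither replacements nor deletions increase the sum of $\chi$ over the family. In $\mathcal S_0$ this sum is at most $|X|$, because $\chi(S_v)=1$ implies $v\in X$. Every $S\in\mathcal T$ has $\chi(S)=1$, and therefore $|\mathcal T|\le|X|$. A bipartite matching algorithm then finds $\mu$. ∎

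**Lemma 5.** *When $\mathrm{Serve}(J,\mathcal S)$ begins, every unserved piece whose window is contained in $J$ lies in exactly $D$ sets of $\mathcal S$. Algorithm 1 assigns every client at every time step.*

*Proof.* The first claim holds for the periods by the definition of $\mathcal S_0$. Suppose that it holds for $J$. Step 1 preserves it. By Lemma 3(b), a piece with window inside $J$ that belongs to a deleted set also belongs to a cluster, so it is served by the end of Step 4. Thus the pieces inside $J$ that remain unserved lose no set, and the claim holds for the children of $J$.

By Lemma 3(a), every pivot belongs to a cluster. So each piece is served at the latest during the call on its own window. ∎

### 3.3 Cost analysis

**Lemma 6.** *The expected changing cost is at most $6\cdot\mathrm{change}$.*

*Proof.* A client can change facility in only three situations.

- At one of its breaks. This accounts for at most $Z$ changes.
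- At a boundary between periods. By Lemma 2, this accounts for at most $n\cdot Z/n=Z$ changes.
- Between two pieces of one stay inside one period. This requires a partial pair whose stay is missed by $R_1$. By Lemma 2, the expected number of such changes is at most $2Z\cdot2h\cdot e^{-K}\le Z$.

The expected cost is thus at most $3gZ$, and Lemma 1(a) concludes. ∎

Now fix a time $t$ and an $\alpha$-width $w$ for the restriction of $d_t$ to $C$. Let $J_1\supset\dots\supset J_L$ be the windows containing $t$. Then $L\le h+1$, so $L\varepsilon\le1/4$.

For a set $S$ of pieces, define
$$S(t)=\{j\in C:\ (j,J)\in S\text{ for some window }J\ni t\}\qquad\text{and}\qquad\bar w(S)=w(S(t)).$$
Each client has at most one piece whose window contains $t$. Hence the map $S\mapsto S(t)$ commutes with unions and intersections.

Let $\mathcal C_t$ be the family of all clusters of $J_1,\dots,J_L$, and let
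$$U_t=R_1\cup\{\sigma(S):S\in\mathcal C_t\}.$$

**Lemma 7.** *The opening cost at time $t$ is at most $\sum_{v\in U_t}\ell_t(v)+\sum_{S\in\mathcal C_t}\bar w(S)$.*

*Proof.* A client $j$ assigned at time $t$ through a bundle $v\in R_1$ in Algorithm 1 satisfies $f_{i(v)t}+d_t(i(v),j)\le\ell_t(v)$.

Any other client $j$ is assigned through a cluster $S\in\mathcal C_t$ with $j\in S(t)$. Let $v=\sigma(S)$, and let $j'$ be the client of the pivot $p(S)$. The window of this pivot contains $t$, so $j'\in S(t)$. Since $v\in N(p(S))$, the bundle $B_v$ contains the stay of $j'$ at time $t$. By the triangle inequality,
$$f_{i(v)t}+d_t(i(v),j)\le f_{i(v)t}+d_t(i(v),j')+d_t(j',j)\le\ell_t(v)+\bar w(S).$$
So all the clients assigned through $v$ can be covered from $i(v)$ at cost at most $\ell_t(v)+\sum_{S\in\mathcal C_t:\,\sigma(S)=v}\bar w(S)$. A facility used through several bundles pays at most the sum of these amounts. ∎

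The next lemma is the core of the analysis. Bounding each window separately would lose a factor $L$. Instead, we charge the clusters of a window to the sets deleted with them.

**Lemma 8.** $\ \mathbb E\big[\sum_{S\in\mathcal C_t}\bar w(S)\big]\le\frac52\,\alpha\,q\,W_t$.

*Proof.* Follow the potential $\Phi=\sum_{S\in\mathcal S}\bar w(S)$ through the calls on $J_1,\dots,J_L$. All clients of $S_v(t)$ are within distance $\ell_t(v)$ of $i(v)$. Hence $\bar w(S_v)\le2\alpha\,\ell_t(v)$, and initially $\Phi\le2\alpha W_t$.

Two sets $A,B$ replaced in one of these calls share a pivot whose window contains $t$. So $A(t)\cap B(t)\ne\varnothing$, and by Definition 1 the replacement does not increase $\Phi$.

Let $c_l$ be the threshold of $J_l$. Let $a_l(s)$ be the sum of $\bar w$ over the sets of rank $s$ after Step 1 of that call. The clusters of $J_l$ contribute $a_l(c_l)$ to the sum we want to bound, and Step 5 lowers $\Phi$ by $\Delta_l=\sum_{s\ge c_l}a_l(s)$. Since $\Phi$ is non-negative and never increases, every outcome satisfies
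$$\sum_{l}\Delta_l\le2\alpha W_t\qquad\text{and}\qquad\sum_s a_l(s)\le2\alpha W_t\quad\text{for each }l.\tag{3}$$

The numbers $a_l(s)$ are determined by $R_1,c_1,\dots,c_{l-1}$, and $c_l$ is independent of these variables. Write $\mathbb E_l$ for the expectation conditioned on them. By (2),
$$\mathbb E_l[a_l(c_l)]=q\sum_s\big(\Pr\{c_l\le s\}+\varepsilon\big)\,a_l(s)=q\,\mathbb E_l[\Delta_l]+q\,\varepsilon\sum_s a_l(s).$$
Take expectations, sum over $l$, and apply (3). The total is at most $q(1+L\varepsilon)\cdot2\alpha W_t\le\frac52\alpha qW_t$. ∎

**Lemma 9.** $\ \mathbb E\big[\sum_{v\in U_t}\ell_t(v)\big]\le\frac94\,q\,W_t$.

*Proof.* The bundles of $R_1\cup R_2$ contribute at most $2qW_t$ in expectation. Every other bundle of $U_t$ is a spare bundle used in one of the calls on $J_1,\dots,J_L$.

Fix $l$ and condition on $R_1,c_1,\dots,c_{l-1}$. This determines the active sets of the call on $J_l$, their ranks, and the maps $p$ and $\mu$. Indeed, $R_2$ affects only where pieces are sent, and not which pieces are served.

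The spare bundle of an active set $S$ is used exactly when $c_l$ equals the rank of $S$ and $R_2$ misses $N(p(S))$. These two events are independent. By (2), both occur with probability at most $q(1+\varepsilon)e^{-K}=q\varepsilon$.

The spare bundles of one call are distinct, so their expected contribution is at most $q\varepsilon W_t$. Over the $L$ calls, this is at most $qW_t/4$. ∎

*Proof (Proof of Theorem 1).* There are fewer than $2T$ windows, so Lemmas 3–5 give a valid assignment in polynomial time. No step reads anything but $x$. Lemma 6 bounds the changing cost. By Lemma 1(c) and $q\le K/D$, we have $qW_t\le4K\cdot\mathrm{open}_t$. Lemmas 7–9 therefore bound the expected opening cost at time $t$ by
$$\Big(\frac52\alpha+\frac94\Big)\,qW_t\le(10\alpha+9)\,K\cdot\mathrm{open}_t .\qquad∎$$

## 4 Widths for trees and normed spaces

A *tree metric* on $C$ is obtained by placing the clients at vertices of a tree with non-negative edge lengths and taking path distances. Line metrics and ultrametrics are of this form. Every tree metric satisfies the four-point condition [5]:
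$$d(a,b)+d(a',b')\le\max\{d(a,a')+d(b,b'),\ d(a,b')+d(b,a')\}.$$

**Lemma 10.** *In a tree metric, the diameter is a $1$-width.*

*Proof.* Let $A\cap B\ne\varnothing$. Let $a,b$ realize the diameter of $A\cup B$, and let $a',b'$ realize that of $A\cap B$. We must show that $d(a,b)+d(a',b')\le\operatorname{diam}(A)+\operatorname{diam}(B)$.

If $a,b\in A$, this holds because $a',b'\in B$. The case $a,b\in B$ is symmetric. Otherwise we may assume $a\in A$ and $b\in B$. Each sum on the right of the four-point condition then consists of one distance within $A$ and one within $B$. ∎

Suppose now that the clients are points of a vector space. For a linear form $u$ and a non-empty set $A$, let
$$w_u(A)=\max_{a,b\in A}|u(a-b)|,$$
and let $w_u(\varnothing)=0$. This is the diameter in a line metric. By Lemma 10, it satisfies the second condition of Definition 1, and so does every non-negative combination or average of such functions.

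**Lemma 11.** *Clients in a $k$-dimensional normed space have a $k$-width. Clients in $k$-dimensional Euclidean space have a $\sqrt{\pi k/2}$-width.*

*Proof.* By Auerbach's lemma, every $k$-dimensional normed space has a basis of unit vectors whose coordinate forms $u_1,\dots,u_k$ have norm $1$. Thus every vector $\xi$ satisfies
$$\max_s|u_s(\xi)|\le\|\xi\|\le\sum_s|u_s(\xi)|.$$
It follows that $w=\sum_sw_{u_s}$ lies between $\operatorname{diam}$ and $k\operatorname{diam}$.

In the Euclidean case, let $G$ be a standard Gaussian vector and put $w=\sqrt{\pi/2}\;\mathbb E[w_{\langle G,\cdot\rangle}]$. We have $\mathbb E|\langle G,\xi\rangle|=\sqrt{2/\pi}\,\|\xi\|$. Applying this to a diametral pair gives $w\ge\operatorname{diam}$. Conversely, $w_{\langle G,\cdot\rangle}\le\|G\|\operatorname{diam}$ and $\mathbb E\|G\|\le\sqrt k$. ∎

*Proof (Proof of Theorem 2).* Apply Theorem 1 to an optimal solution of (1), with the widths of Lemmas 10 and 11, and sum over $t$. Since $(10\alpha+9)K\ge6$, the expected cost is at most $(10\alpha+9)K\cdot\mathrm{LP}$. ∎

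**Remark 1.** The guarantee tolerates distortion. If $d\le d'\le\beta d$ on $C$, then an $\alpha$-width for $d'$ is an $\alpha\beta$-width for $d$. The ratio thus remains $O(\log\log n)$ when the client distances are within a constant factor of a tree metric or of a norm in fixed dimension.

## 5 Conclusion and Open Problems

For clients that move arbitrarily on trees or in a normed space of fixed dimension, metric DSRC can be approximated within $O(\log\log n)$. The logarithmic barrier of the non-metric problem therefore disappears for physical trajectories.

These results do not decide whether a constant ratio is achievable, which is the question asked in [3]. The factor $\log\log n$ arises three times: in the sample that pays for cutting the stays, in the choice of thresholds, and in the sample that supplies facilities. All three come from the $\Theta(\log n)$ levels of windows, so a better ratio on the line would seem to need a different treatment of time.

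We also obtain no improvement for arbitrary metrics. There, uncrossing may increase the total diameter, and the increase may accumulate. It would be interesting to know whether a ratio polynomial in $\log\log n$ holds for all metrics, or at least for doubling metrics and planar graphs.

## A Omitted proofs

### A.1 Proof of Lemma 1 (Preprocessing)

*Stays.* This part is the construction of [8]. For a client $j$ and an interval $I$, put $x_{ijI}=\min_{t\in I}x_{ijt}$. Starting from time $1$, repeatedly take the longest next interval $I$ with $\sum_ix_{ijI}\ge1/2$. A single time step always qualifies.

Let $I=[a,b]$ be one of these intervals, with $b<T$, and let $I^+=[a,b+1]$. By maximality, $\sum_ix_{ijI^+}<1/2$. The constraints on $z$ give, for each facility $i$,
$$x_{ij(b+1)}-x_{ijI^+}\le\sum_{t\in I}z_{ijt}.$$
Summing over $i$ gives $\sum_i\sum_{t\in I}z_{ijt}>1/2$. The intervals of a client are disjoint, so $Z\le2\sum_{i,j,t}z_{ijt}$. This proves (a).

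*Bundles.* Let $V=F\times[4m]$. The bundle $(i,s)$ has facility $i$, and consists of the stays $(j,I)$ with $x_{ijI}\ge s/(4m)$.

If $x_{ijI}\ge1$ for some $i$, the stay $(j,I)$ lies in at least $4m$ bundles. Otherwise it lies in $\sum_i\lfloor4m\,x_{ijI}\rfloor\ge2m-m=m$ bundles. Remove each stay from some of its bundles until it lies in exactly $D=m$ of them. This gives (b).

*Cost.* Fix $i$ and $t$. For $\theta>0$, let $\rho(\theta)$ be the largest available radius $\rho$ with $\sum_{r\ge\rho}y_{irt}\ge\theta$, and put $\psi(\theta)=f_{it}+\rho(\theta)$. If there is no such radius, put $\psi(\theta)=0$.

The function $\psi$ is non-increasing, and $\rho(\theta)=r$ on an interval of length $y_{irt}$. Hence
$$\int_0^\infty\psi(\theta)\,d\theta=\sum_ry_{irt}(f_{it}+r).$$
Suppose that the bundle $(i,s)$ contains a stay $(j,I)$ with $t\in I$. Then $\sum_{r\ge d_t(i,j)}y_{irt}\ge x_{ijt}\ge s/(4m)$, so $d_t(i,j)\le\rho(s/(4m))$. Therefore
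$$\sum_{s=1}^{4m}\ell_t(i,s)\le\sum_{s=1}^{4m}\psi\Big(\frac s{4m}\Big)\le4m\int_0^\infty\psi(\theta)\,d\theta .$$
Summing over $i$ proves (c). ∎

### A.2 Proof of Lemma 2 (Windows)

If $T\le n$, there are at most $T\le2^h$ slots, and hence a single period. Otherwise $2^h\ge n$, and the at most $Z+1$ slots give at most $Z/2^h\le Z/n$ boundaries between periods.

Let $(j,[a,b])$ be a stay. Say that a window *straddles* it if the window meets $[a,b]$ without being contained in $[a,b]$. Such a window contains both $a-1$ and $a$, or both $b$ and $b+1$.

The period of a partial pair straddles its stay, so it contains both sides of a break adjacent to that stay. Each break is adjacent to two stays and lies inside at most one period. There are therefore at most $2Z$ partial pairs.

Finally, consider a partial pair with period $P$. Each maximal window of $[a,b]$ inside $P$ has a parent, and this parent straddles the stay. Windows of equal depth are disjoint, so at most two of them straddle the stay at each depth $0,\dots,h-1$. A straddling window has at most one child contained in $[a,b]$. This gives at most $2h$ maximal windows. ∎
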